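# Sharp Worst-Case Rates for Finite-Particle SVGD without the Diagonal Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast finite-particle rates for Stein Variational Gradient Descent (SVGD) rely on a *diagonal condition*, which bounds the interaction of a particle with itself. Without it, the best known rate in squared Kernelized Stein Discrepancy (KSD) with $N$ particles is $\mathcal O(N^{-2/3})$. We determine what is lost by removing this condition. We assume a bounded Hessian, a kernel with bounded derivatives up to order two, bounded initial energy and entropy per particle, and deterministic stepsizes below an explicit threshold. For large $N$ and total stepsize $\tau\ge1$, the worst-case expected squared KSD of the time-averaged particles in the plane is
$$\Theta\left(\min\left\{1,\ \frac1\tau+\frac{\tau}{N^2}\right\}\right).$$
The upper bound holds in every fixed dimension and gives the rate $\mathcal O(1/N)$ in $\mathcal O(N^{3/2})$ iterations, answering a recent open question. Our main result is that the increasing term is unavoidable. We construct a single smooth kernel, not translation invariant, and i.i.d. initializations for the targets $\mathcal N(0,\mathrm{diag}(N^2,1))$. With high probability, the KSD then exceeds an absolute constant whenever $\tau\ge N^2$, and a constant fraction of the particles escapes to infinity as $\tau\to\infty$.

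## 1 Introduction

Stein Variational Gradient Descent (Liu & Wang, 2016) approximates a density proportional to $e^{-V}$ by $N$ particles that interact through a kernel $K$. In the mean-field limit, each sufficiently small step decreases the Kullback-Leibler (KL) divergence to the target, and the guarantees improve with the length of the run (Korba et al., 2020; Salim et al., 2022).

With finitely many particles, each particle also acts on itself. Banerjee et al. (2025) showed that this effect enters the KL divergence of the joint law through
$$\mathcal C(x)\triangleq\langle\nabla_2K(x,x),\nabla V(x)\rangle+K(x,x)\Delta V(x)-\Delta_2K(x,x).\tag{1}$$
Their $\mathcal O(1/N)$ rate in squared KSD assumes $\sup_x\mathcal C(x)\le C_\star d$, which we call the *diagonal condition*. For smooth potentials and regular kernels, it holds whenever $K(x,x)$ is constant. Otherwise it can fail even for a Gaussian target, because $\nabla V$ is unbounded.

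Anonymous (2027) proved that a guarantee survives without this condition, at the slower rate $\mathcal O(N^{-2/3})$, and left the following question open.

*Q1: Is the rate $\mathcal O(1/N)$ attainable without the diagonal condition?*

Their analysis has a second feature. Under the diagonal condition, their stepsizes may sum to an arbitrarily large value. Without it, their bound contains a term that grows with this sum, and their stepsize rule caps the sum at order $N^{2/3}$. Mean-field theory gives no reason for such a cap, which raises another question.

*Q2: Can SVGD really deteriorate when it runs longer, however small its steps are? If so, how fast?*

### 1.1 Our Contributions

We answer both questions under the remaining finite-particle assumptions of Anonymous (2027), restated as Assumption 1, and for admissible stepsizes (Definition 1). Let $\tau$ be the sum of the stepsizes.

1. For *Q1*, Theorem 1 bounds the expected squared KSD of the averaged measure by $\mathcal O(1/\tau+\tau/N^2)$. Hence $\mathcal O(N^{3/2})$ iterations give $\mathcal O(1/N)$, where the same budget previously gave $\mathcal O(N^{-2/3})$.
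2. For *Q2*, Theorem 2 constructs a kernel on $\mathbb R^2$ for which the squared KSD is $\Omega(\min\{1,1/N+\tau/N^2\})$ at all times, with high probability. This holds for both the averaged measure and the last iterate. The target is Gaussian and the initialization is i.i.d.; both depend on $N$, while the kernel does not.
3. Corollary 3 gives the worst-case error in the plane up to constants, for large $N$ and every $\tau\ge1$. Its minimum has order $1/N$, and this order is attained only when $\tau\asymp N$.

### 1.2 Related Work

**Finite-particle upper bounds.** The first rate, $\mathcal O(1/\log\log N)$ in squared KSD, is due to Shi & Mackey (2023). Banerjee et al. (2025) introduced the joint-entropy method that we use. The closest work is Anonymous (2027), whose Theorem 3 gives $\mathcal O(1/N)$ in $N^2$ iterations with the diagonal condition, and whose Theorem 4 gives $\mathcal O(N^{-2/3})$ in $N^{3/2}$ iterations without it. Our upper bound follows their proof with two changes. We remove a factor $\sqrt N$ from a Lipschitz estimate, and we apply their score inequality, developed for the mean-field regime, to the joint law.

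**Long-time behavior.** Carrillo & Skrzeczkowski (2025) prove stability up to times of order $\sqrt N$ for translation-invariant kernels and initial data very close to the target. The diagonal condition is assumed in recent uniform-in-time results for SVGD in KSD (Balasubramanian et al., 2026) and for its Langevin regularization (Banerjee & Kim, 2026). He et al. (2026) also assume it when analyzing regularized SVGD. Their upper bound grows with the horizon and is closed by a recursive inequality, as ours is, but the growth there comes from the regularization.

**Lower bounds.** Shi & Mackey (2023) asked for worst-case lower bounds for SVGD. Banerjee et al. (2025) support the optimality of their rate by comparison with i.i.d. sampling. Cribeiro-Ramallo et al. (2026) treat minimax *estimation* of kernel discrepancies, which is a different problem. We know of no earlier lower bound for SVGD under these assumptions that increases with the running time. Our construction borrows the classical idea of integral feedback from control theory (Åström & Murray, 2008).

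## 2 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms, and $J[f]$ for the Jacobian of $f$. The operators $\nabla_2$ and $\Delta_2$ act on the second argument of a kernel.

**Objective.** The target $\mathsf Q$ is a probability measure on $\mathbb R^d$ with density proportional to $e^{-V}$.

**Kernelized Stein discrepancy.** Let $K$ be a symmetric positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Put $\mathcal T_{\mathsf Q}[f]\triangleq\operatorname{div}f-\langle\nabla V,f\rangle$ and
$$\mathsf{KSD}(\mathsf P\|\mathsf Q)\triangleq\sup_{\|f\|_{\mathcal H^d}\le1}\mathbb E_{\mathsf P}\,\mathcal T_{\mathsf Q}[f],\qquad g[\mathsf P]\triangleq\mathbb E_{x\sim\mathsf P}\left[K(\cdot,x)\nabla V(x)-\nabla_2K(\cdot,x)\right].$$
If $K\in C^2$ and $\mathsf P$ has finite support, the reproducing property gives $\mathsf{KSD}(\mathsf P\|\mathsf Q)=\|g[\mathsf P]\|_{\mathcal H^d}$. In particular, the squared KSD is convex in $\mathsf P$.

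## 3 Stein Variational Gradient Descent

**Algorithm 1** (Finite-Particle SVGD; Liu & Wang, 2016). Given initial points $x_1(1),\dots,x_N(1)$ and stepsizes $\eta_t>0$, iterate
$$x_i(t+1)=x_i(t)-\eta_tg_t(x_i(t)),\qquad g_t\triangleq g[\hat{\mathsf P}_t],\qquad\hat{\mathsf P}_t\triangleq\frac1N\sum_{i=1}^N\delta_{x_i(t)}.$$
We set $\tau_T\triangleq\sum_{t\le T}\eta_t$ and $\bar{\mathsf P}_T\triangleq\tau_T^{-1}\sum_{t\le T}\eta_t\hat{\mathsf P}_t$.

**Assumption 1.** *The following hold with parameters $\beta,D,C_{\mathsf{KL}},K_0,K_1,K_2$.*

1. *$V$ is twice differentiable, $\|\nabla^2V\|_{\rm op}\le\beta$, and $V_\star\triangleq\inf V>-\infty$.*
2. *Almost surely $\frac1N\sum_iV(x_i(1))-V_\star\le D$. The joint law of the initial points has KL divergence at most $C_{\mathsf{KL}}dN$ from $\mathsf Q^{\otimes N}$.*
3. *$K\in C^2$, and $\|K(\cdot,x)\|_{\mathcal H}\le K_0$, $\|\nabla_2K(\cdot,x)\|_{\mathcal H^d}\le K_1$ and $\|\nabla_2^2K(x,y)\|_{\rm F}\le K_2$ for all $x,y$.*

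**Definition 1.** A deterministic stepsize sequence is *admissible* if, for every $t$,
$$\eta_t\le\frac1{4\,(K_0^2\beta+K_1^2+K_2+K_0K_1G_t)},\qquad G_t\triangleq\sqrt{2\beta D+\beta K_1^2\tau_{t-1}}.$$

**Discussion of Assumption 1.** These are items 1–3 of Assumption 2 in Anonymous (2027). The diagonal condition is their optional item 4. For fixed positive parameters, our stepsize threshold has order $(1+\tau_{t-1})^{-1/2}$, which exceeds theirs by a factor of order $\sqrt N$. For large $N$, our results therefore cover every schedule that their finite-particle theorems allow.

### 3.1 Upper Bound

**Theorem 1.** *Under Assumption 1, Algorithm 1 with admissible stepsizes satisfies*
$$\mathbb E\,\mathsf{KSD}^2(\bar{\mathsf P}_T\|\mathsf Q)\le\frac{4C_{\mathsf{KL}}d}{\tau_T}+\frac{10\left(dK_0^2\beta+\sqrt dK_2+K_0K_1\sqrt{d\beta}\right)}{N}+\frac{25K_0^2K_1^2\beta\,\tau_T}{N^2}.$$
*Moreover, $\mathsf{KSD}^2(\bar{\mathsf P}_T\|\mathsf Q)\le3D/\tau_T+2K_1^2$ almost surely.*

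For a small $c$ depending on the parameters, the constant stepsize $c/\sqrt N$ is admissible until $\tau_T$ reaches $N$. This gives $\mathcal O(1/N)$ with $T=\mathcal O(N^{3/2})$ and answers *Q1*.

### 3.2 Lower Bound

Our main result shows that the last term of the first bound reflects the behavior of the algorithm.

**Theorem 2.** *There are absolute constants $c,B_0,N_0>0$ and a $C^\infty$ kernel $K$ on $\mathbb R^2$ with the following property. For every $N\ge N_0$ and $\mathsf Q=\mathcal N(0,\mathrm{diag}(N^2,1))$, there is a law $\mathsf P$ such that, when the initial points are i.i.d. from $\mathsf P$, Assumption 1 holds with all parameters at most $B_0$. With probability at least $1-e^{-cN}$, simultaneously for all admissible stepsize sequences and all $T$,*
$$\min\left\{\mathsf{KSD}^2(\bar{\mathsf P}_T\|\mathsf Q),\ \mathsf{KSD}^2(\hat{\mathsf P}_T\|\mathsf Q)\right\}\ge c\min\left\{1,\ \frac1N+\frac{\tau_T}{N^2}\right\},$$
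*and at least $cN$ of the points $x_i(T)$ have second coordinate at least $c\min\{\tau_T/N,\sqrt{\tau_T}\}$.*

On these instances the expected squared KSD of $\bar{\mathsf P}_T$ is $\Theta(1/N)$ at $\tau_T\asymp N$. It then grows linearly, and it has constant order from $\tau_T\asymp N^2$ onward. In contrast, Mean-Field SVGD with a small constant stepsize has error $\mathcal O(1/\tau_T)$ on the same instances, uniformly in $N$ (Anonymous, 2027, Theorem 5).

The last assertion of Theorem 2 makes the mean potential $\Omega(\tau_T)$ for $\tau_T\ge N^2$. The linear energy bound in Lemma 20 of that paper is therefore sharp as well.

**Corollary 3.** *Fix $B\ge B_0$ and let $N\ge N_0$. Take any stepsizes that are admissible with all parameters equal to $B$, and suppose $\tau_T\ge1$. Then*
$$\sup\ \mathbb E\,\mathsf{KSD}^2(\bar{\mathsf P}_T\|\mathsf Q)\asymp\min\left\{1,\ \frac1{\tau_T}+\frac{\tau_T}{N^2}\right\}.$$
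*The supremum is over all targets, kernels and initial laws in dimension two that satisfy Assumption 1 with these parameters. The implied constants depend only on $B$.*

The schedule in Theorem 4 of Anonymous (2027) has $\tau_T\asymp N^{2/3}$. Its rate $N^{-2/3}$ is thus exact, and the loss comes from stopping too soon. The schedule in their Theorem 8 has $\tau_T\asymp(NT)^{1/3}$ for $T\ge N^2$, and under the diagonal condition it gives $\mathcal O(1/N)$ for all such $T$. Without the condition, its worst-case error is $\Omega(1)$ for $T\ge N^5$.

*Remark 1.* Our kernel is designed for the lower bound. Translation-invariant kernels satisfying Assumption 1, such as the RBF kernel, obey the diagonal condition, and we claim no deterioration for them. Our kernel also has unbounded third derivatives and is not strictly positive definite. Appendix C.4 removes the first feature using an exchangeable initialization, and the second for any fixed run.

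**Proofs.** Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Corollary 3, and Subsection C.1 explains the mechanism.

## 4 Conclusion

Under Assumption 1 and with admissible stepsizes, the diagonal condition is not needed to reach squared KSD $\mathcal O(1/N)$. Its role is to permit long runs: without it, the worst-case optimal total stepsize has order $N$, and a total stepsize of order $N^2$ can destroy all accuracy. Our target has one variance that grows with $N$. It remains open whether the same curve occurs for a fixed target and initial law, and what the sharp dependence on the dimension is.

## A General Technical Lemmas

The five parts of Lemma 1 are taken from Lemmas 3, 12, 6, 7 and 10 of Anonymous (2027), in that order.

**Lemma 1.** *Let Assumptions 1.1 and 1.3 hold.*

*(a) For $f\in\mathcal H^d$, we have $\|f(x)\|\le K_0\|f\|_{\mathcal H^d}$ and $\|J[f](x)\|_{\rm F}\le K_1\|f\|_{\mathcal H^d}$. In particular, $|K|\le K_0^2$ and $\|\nabla_2K\|\le K_0K_1$.*

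*(b) $\|\nabla V\|^2\le2\beta(V-V_\star)$.*

*(c) Let $\mu$ and $\pi>0$ be probability densities on $\mathbb R^\ell$ with $\mathsf{KL}(\mu\|\pi)<\infty$. Let $\Phi:\mathbb R^\ell\to\mathbb R^\ell$ be differentiable, with $\|\Phi(x)-\Phi(y)\|\ge\frac12\|x-y\|$ on a Borel set of full $\mu$-measure. Then*
$$\mathsf{KL}(\Phi_\#\mu\|\pi)=\mathsf{KL}(\mu\|\pi)+\mathbb E_\mu\left[\log\pi-\log\pi\circ\Phi-\log|\det J[\Phi]|\right].$$

*(d) If $\|A\|_{\rm op}\le\frac12$, then $-\log|\det(I-A)|\le\operatorname{Tr}A+\|A\|_{\rm F}^2$.*

*(e) If $\pi\propto e^{-U}$ is a probability density on $\mathbb R^\ell$ with $\nabla^2U\preceq\beta I$, then every probability measure $\mu$ satisfies $\mathbb E_\mu\|\nabla U\|\le\sqrt{\ell\beta}+\sqrt{2\beta\,\mathsf{KL}(\mu\|\pi)}$.*

For a configuration $\mathbf x=(x_1,\dots,x_N)$, put $S(\mathbf x)\triangleq(\frac1N\sum_i\|\nabla V(x_i)\|^2)^{1/2}$. The next lemma is essentially Lemma 20 of the same paper.

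**Lemma 2.** *Under Assumption 1 with admissible stepsizes, $E_t\triangleq\frac1N\sum_iV(x_i(t))-V_\star$ satisfies*
$$E_{t+1}\le E_t-\tfrac38\eta_t\|g_t\|_{\mathcal H^d}^2+\tfrac12\eta_tK_1^2.$$
*Consequently, $S(\mathbf x(t))\le G_t$ and $\|g_t\|_{\mathcal H^d}\le K_0G_t+K_1$.*

*Proof.* Let $c_t=\frac1N\sum_i\nabla_2K(\cdot,x_i(t))$, so that $\|c_t\|_{\mathcal H^d}\le K_1$. Smoothness, the reproducing property and Lemma 1(a) give
$$E_{t+1}\le E_t-\eta_t\langle g_t+c_t,g_t\rangle_{\mathcal H^d}+\tfrac12\eta_t^2\beta K_0^2\|g_t\|_{\mathcal H^d}^2.$$
The inner product is at least $\frac12\|g_t\|_{\mathcal H^d}^2-\frac12K_1^2$, and $\eta_t\beta K_0^2\le\frac14$. This proves the first claim. The others follow from Lemma 1(b) and the triangle inequality. ∎

## B Missing Proofs for the Upper Bound

Let $H_t\triangleq\frac1N\mathsf{KL}(\mathrm{Law}(\mathbf x(t))\|\mathsf Q^{\otimes N})$, and put
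$$A_1\triangleq\tfrac52\left(dK_0^2\beta+\sqrt dK_2+K_0K_1\sqrt{d\beta}\right),\qquad A_2\triangleq\tfrac52K_0K_1\sqrt{2\beta}.$$

**Lemma 3.** *Under the hypotheses of Theorem 1,*
$$H_{t+1}+\frac{\eta_t}2\,\mathbb E\|g_t\|_{\mathcal H^d}^2\le H_t+\frac{\eta_t}N\left(A_1+A_2\sqrt{H_t}\right).$$

### B.1 Proof of Theorem 1

Let $W=H_1+\frac1N\sum_{t\le T}\eta_t(A_1+A_2\sqrt{H_t})$. Summing Lemma 3 gives $H_t\le W$ for $t\le T$ and $\sum_{t\le T}\eta_t\mathbb E\|g_t\|_{\mathcal H^d}^2\le2W$. The first of these bounds implies
$$W\le H_1+\frac{A_1\tau_T}N+\frac{A_2\tau_T}N\sqrt W\le H_1+\frac{A_1\tau_T}N+\frac{A_2^2\tau_T^2}{2N^2}+\frac W2.$$
By convexity,
$$\mathbb E\,\mathsf{KSD}^2(\bar{\mathsf P}_T\|\mathsf Q)\le\frac{2W}{\tau_T}\le\frac{4H_1}{\tau_T}+\frac{4A_1}N+\frac{2A_2^2\tau_T}{N^2}.$$
This is the first claim. The second follows by summing Lemma 2 and using convexity again. ∎

### B.2 Proof of Lemma 3

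Write $\eta=\eta_t$, and assume inductively that $H_t<\infty$. Let $g_{\mathbf x}$ be the field $g$ of the empirical measure of $\mathbf x$, and let $\mathbf g(\mathbf x)=(g_{\mathbf x}(x_i))_{i\le N}$. By Lemma 2, $\mathbf x(t)$ lies in the closed set $\{S\le G_t\}$.

**First ingredient: a Lipschitz bound independent of $N$.** For $\mathbf x$ in this set and any $\mathbf y$, Lemma 1(a) gives
$$\|g_{\mathbf x}(x_i)-g_{\mathbf x}(y_i)\|\le K_1(K_0G_t+K_1)\|x_i-y_i\|.$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}\|g_{\mathbf x}(y_i)-g_{\mathbf y}(y_i)\|&\le\frac1N\sum_j\left(K_0K_1\|\nabla V(x_j)\|+K_0^2\beta+K_2\right)\|x_j-y_j\|\\&\le\left(K_0K_1G_t+K_0^2\beta+K_2\right)\frac{\|\mathbf x-\mathbf y\|}{\sqrt N}.\end{aligned}$$
Hence $\eta\|\mathbf g(\mathbf x)-\mathbf g(\mathbf y)\|\le\frac12\|\mathbf x-\mathbf y\|$. Since $\mathbf y$ is arbitrary, also $\|\eta J[\mathbf g](\mathbf x)\|_{\rm op}\le\frac12$. Parts (c) and (d) of Lemma 1 therefore apply to $I-\eta\mathbf g$.

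**Second ingredient: descent.** Split $J[\mathbf g]=J_1+J_2$. Here $J_1$ is block diagonal with blocks $J[g_{\mathbf x}](x_i)$, and $J_2$ has blocks
$$\tfrac1N\left[\nabla V(x_j)\nabla_2K(x_i,x_j)^\top+K(x_i,x_j)\nabla^2V(x_j)-\nabla_2^2K(x_i,x_j)\right].$$
Put $\gamma=\|g_{\mathbf x}\|_{\mathcal H^d}^2$. The reproducing property and Lemma 1(a) give
$$\sum_i\langle\nabla V(x_i),g_{\mathbf x}(x_i)\rangle-\operatorname{Tr}J_1=N\gamma,\qquad\|\mathbf g\|^2\le NK_0^2\gamma,\qquad\|J_1\|_{\rm F}^2\le NK_1^2\gamma.$$
With $\Lambda=K_0K_1S+dK_0^2\beta+\sqrt dK_2$, we also have
$$\operatorname{Tr}J_2=\frac1N\sum_i\mathcal C(x_i)\le\Lambda,\qquad2\eta\|J_2\|_{\rm F}^2\le6\eta\left(K_0^2K_1^2S^2+dK_0^4\beta^2+K_2^2\right)\le\tfrac32\Lambda.$$
Lemma 1(c), Lemma 1(d) and smoothness now yield
$$N(H_{t+1}-H_t)\le-\eta N\left(1-\tfrac12\eta K_0^2\beta-2\eta K_1^2\right)\mathbb E\gamma+\tfrac52\eta\,\mathbb E\Lambda\le-\tfrac12\eta N\,\mathbb E\gamma+\tfrac52\eta\,\mathbb E\Lambda.$$

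**Third ingredient: entropy controls the score.** Apply Lemma 1(e) in dimension $dN$ to $U(\mathbf x)=\sum_iV(x_i)$ and divide by $\sqrt N$. This gives $\mathbb E\,S(\mathbf x(t))\le\sqrt{d\beta}+\sqrt{2\beta H_t}$. Substituting into $\mathbb E\Lambda$ completes the proof. ∎

## C Missing Proofs for the Lower Bound

### C.1 The Construction

**Constants.** Let $L$ be a large integer, and set
$$\delta=1/L,\qquad n=L^7,\qquad\alpha=\delta/n,\qquad\varepsilon=n^{-2},\qquad\omega=n\varepsilon^2=n^{-3}.$$
In this appendix, $O(\cdot)$ hides absolute constants that do not depend on $L$, $N$ or time. We fix $L$ sufficiently large, and then take $N$ sufficiently large in terms of $L$. The constants $c$ and $C$ may depend on $L$.

Points are written $x=(z,r)$, so that $V(x)=z^2/(2N^2)+r^2/2$. Superscripts $z$ and $r$ denote the components of a vector.

**The kernel.** For each integer $k\ge1$, define the affine functions
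$$X_k=\varepsilon z-8k,\qquad\xi_k=r-X_k,\qquad Y_k=n\varepsilon z-8k,\qquad\zeta_k=r+Y_k,$$
and the *lanes*
$$\Omega_k^+=\{r>2,\ |\xi_k|<3\},\qquad\Omega_k^-=\{r<-2,\ |\zeta_k|<3\}.$$
These slanted half-strips form a locally finite family with disjoint closures. Fix a smooth $\rho:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$, and let $\chi=1-\rho$. For $r>0$, put
$$p_k(r)=\frac k{k+r},\qquad F_k(r)=rp_k(r),\qquad b_k(r)=\sqrt{\frac r{k+r}}.$$
Define smooth functions, equal to zero wherever they are not specified, by
$$\varphi_k=\begin{cases}\chi(r)\rho(\xi_k)\,(p_k(r)+\xi_k)&\text{on }\Omega_k^+,\\ \chi(r)\rho(\zeta_k)\,\zeta_k/n&\text{on }\Omega_k^-,\end{cases}\qquad\Psi=\chi(r)\rho(r\xi_k)\,b_k(r)\,r\xi_k\quad\text{on each }\Omega_k^+.$$
The kernel is
$$K(x,x')=\sum_{k\ge1}\varphi_k(x)\varphi_k(x')+\frac{\Psi(x)\Psi(x')}{2\alpha\,(r^2+r'^2)},\tag{2}$$
where the last term is zero when its numerator is. That term equals $\int_0^\infty\psi_u(x)\psi_u(x')\,du$ with $\psi_u=\Psi e^{-ur^2}/\sqrt{2\alpha}$. Hence $K$ is positive semidefinite.

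**The initial law.** Let $m=\lfloor N/n\rfloor$. To sample from $\mathsf P$, first draw $k$ uniformly from $\{N+1,\dots,N+m\}$. Then draw a uniform point of

- $\{|r-L-2|\le\delta^3,\ |\xi_k|\le\delta^3\}$ with probability $\alpha$, and
- $\{|r+L|\le\delta^3,\ |\zeta_k-1|\le\delta^3\}$ with probability $1-\alpha$.

We call particles of the first kind *climbers* and particles of the second kind *counterweights*. For these indices, $k=(1+O(\delta))N$ and $b_k=(1+O(\delta))b$, where $b\triangleq b_N$.

**The mechanism.** Climbers sit near the lines $\xi_k=0$, where $\Psi=0$ and $\partial_r\Psi>0$. At height $r$, they jointly produce a squared KSD of order $b(r)^2$, together with a field that pushes them off these lines. The first term of (1) opposes this field: the self-interaction through $\varphi_k$ pulls each climber back at rate about $b(r)^2$.

The same feature also drags the climber toward the mode. Its counterweights cancel that drag from the opposite side, and their positions accumulate any remaining imbalance until it is corrected. Their repulsion also moves the whole group along its lanes. The height consequently grows at a speed of order $1/N$ while $r\le N$.

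**Lemma 4.** *Assumption 1 holds with parameters that depend only on $L$. Every admissible stepsize is at most $\frac14$.*

*Proof.* The $\varphi_k$ have disjoint supports and uniformly bounded derivatives of each order. On the upper lanes, the derivatives of $\Psi$ of order $j\le2$ are $O(r^j)$. Because of the denominator in (2), all derivatives of $K$ of total order at most two are bounded. This gives item 3, since $\|K(\cdot,x)\|_{\mathcal H}^2=K(x,x)$ and $\|\nabla_2K(\cdot,x)\|_{\mathcal H^d}^2=\operatorname{Tr}\nabla_1\nabla_2K(x,x)$.

Item 1 holds with $\beta=1$. On the support of $\mathsf P$ we have $|z|\le20N/\varepsilon$ and $|r|\le L+3$. There $V\le C$, the density of $\mathsf Q$ is at least $c/N$, and that of $\mathsf P$ is at most $C/N$. This gives item 2.

Finally, any valid parameters satisfy $\beta\ge1$ and $K_0\ge\sup\varphi_1\ge1$, so $\eta_t\le\frac14$. ∎

**The velocity field.** By (2), we can write $-g_t(x)=\sum_k\varphi_k(x)u_k+\Psi(x)a_t(r)$, where
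$$u_k=\frac1N\sum_i(\nabla\varphi_k-\varphi_k\nabla V)(x_i(t)),\qquad a_t(\varrho)=\frac1{2\alpha N}\sum_iA(\varrho,x_i(t)),$$
$$A(\varrho,x)=\left(\nabla_x-\nabla V(x)\right)\frac{\Psi(x)}{\varrho^2+r^2}.$$
Define $R(\tau)>0$ by
$$R^2+2NR=L^2+2NL+2\omega\tau,\tag{3}$$
and let $R_t=R(\tau_{t-1})$. The following lemma is proved in Subsection C.3.

**Lemma 5.** *With probability at least $1-e^{-cN}$, the following holds for all admissible stepsizes and all $t$. At least $\alpha N/2$ particles have height $r=(1+O(\delta))R_t$, and for every $\varrho>0$,*
$$a_t^r(\varrho)=\frac{R_t\,b(R_t)}{2(\varrho^2+R_t^2)}+O\!\left(\frac{\delta\,b(\varrho)}\varrho\right).\tag{4}$$

### C.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Work on the event of Lemma 5. Let $\varrho=R(\tau_T)$, and take the test function
$$f_\varrho(x)=\left(0,\ \frac{\varrho\,\Psi(x)}{\sqrt\alpha\,(\varrho^2+r^2)}\right).$$
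Its second component is $\int_0^\infty\sqrt2\varrho e^{-u\varrho^2}\psi_u\,du$. Since $\int_0^\infty2\varrho^2e^{-2u\varrho^2}du=1$, we have $\|f_\varrho\|_{\mathcal H^2}\le1$. By (4),
$$\mathbb E_{\hat{\mathsf P}_t}\mathcal T_{\mathsf Q}[f_\varrho]=2\sqrt\alpha\,\varrho\,a_t^r(\varrho)=\sqrt\alpha\left[\frac{\varrho R_t\,b(R_t)}{\varrho^2+R_t^2}+O(\delta\,b(\varrho))\right].\tag{5}$$

The first term in the bracket is always positive. The indices $t\le T$ with $\tau_t\ge\tau_T/2$ include $T$ and carry at least half of the weight in $\bar{\mathsf P}_T$. For these indices, $\tau_{t-1}\ge\tau_T/2-1$, so (3) gives $R_t^2+2NR_t\ge\frac12(\varrho^2+2N\varrho)$. Thus $\varrho/2\le R_t\le\varrho$, and the first term is at least $\frac25\cdot\frac{b(\varrho)}{\sqrt2}\ge\frac14b(\varrho)$.

It follows from (5) that both KSDs are at least $\sqrt\alpha\,b(\varrho)/10$. If $\varrho\ge N$, then $b(\varrho)^2\ge\frac12$. Otherwise (3) gives $3N\varrho\ge2NL+2\omega\tau_T$, and so
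$$b(\varrho)^2\ge\frac\varrho{2N}\ge\frac{NL+\omega\tau_T}{3N^2}.$$

Finally, at least $\alpha N/2$ particles have height at least $\varrho/3$ at time $T$, and (3) implies $\varrho\ge\min\{\omega\tau_T/(2N),\sqrt{\omega\tau_T}\}$. ∎

*Proof of Corollary 3.* Write $\tau=\tau_T$. The upper bound follows from the two parts of Theorem 1 and the inequality $1/N\le1/\tau+\tau/N^2$. Theorem 2 gives a lower bound of order $\min\{1,\tau/N^2\}$.

For the term $1/\tau$, we use the usual ill-conditioned quadratic. Take $K\equiv1$, $V=z^2/(2\tau)+r^2/2$, and i.i.d. uniform points in $[\sqrt\tau,2\sqrt\tau]\times[0,1]$. Assumption 1 holds with all parameters equal to $3$, and we may assume $B_0\ge3$.

Each step multiplies the mean of $z$ by $1-\eta_t/\tau\ge e^{-2\eta_t/\tau}$, so this mean stays above $e^{-2}\sqrt\tau$ up to time $T$. The test function $(-1,0)$ then gives $\mathsf{KSD}(\bar{\mathsf P}_T\|\mathsf Q)\ge e^{-2}/\sqrt\tau$. ∎

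### C.3 Theoretical Analysis of the Construction

We prove Lemma 5 using three ingredients.

**First ingredient: particles stay in their lanes, and most climbers are well matched.** The field $\eta_tg_t$ vanishes outside the lanes, and it is $\frac14$-Lipschitz by Lemmas 1(a) and 2. A particle therefore moves by at most a quarter of its distance to the boundary of its lane. In particular, it never leaves that lane.

Call an index $k$, and its climber, *good* if $\Omega_k^+$ contains exactly one particle and $\Omega_k^-$ contains between $(1-\delta^3)n$ and $(1+\delta^3)n$ particles.

Condition on a given particle being a climber with index $k$. The expected number of other climbers with that index is at most $2\delta$. The number of counterweights with that index is binomial, with mean $n+O(1)$ and variance at most $2n$. By the inequalities of Markov and Chebyshev, $k$ is good with conditional probability $1-O(\delta)-O(1/(\delta^6n))=1-O(\delta)$.

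Resampling one particle changes the number of climbers by at most one, and the number of good indices by at most two. By the bounded differences inequality (McDiarmid, 1989), with probability at least $1-e^{-cN}$,
$$(1-O(\delta))\,\alpha N\le\#\{\text{good climbers}\}\le\#\{\text{climbers}\}\le(1+\delta)\,\alpha N.\tag{6}$$
We assume (6) from now on. The rest of the argument is deterministic.

**Second ingredient: every climber has limited influence.** Let $x$ be any point of $\Omega_k^+$, with $N<k\le N+m$. Then
$$\Psi=O(b(r)),\qquad\partial_r\Psi=O(rb(r)),\qquad\partial_z\Psi=O(\varepsilon rb(r)).$$
Also $\partial_rV=r$, and $|\partial_zV|=|r-\xi_k+8k|/(\varepsilon N^2)\le\varepsilon r$ for large $N$. Since $b(r)$ increases and $b(r)/r$ decreases,
$$\frac{rb(r)}{\varrho^2+r^2}\le\frac{b(\varrho)}\varrho\qquad\text{for all }r,\varrho>0.\tag{7}$$
Hence
$$A^r(\varrho,x)=O(b(\varrho)/\varrho),\qquad A^z(\varrho,x)=O(\varepsilon b(\varrho)/\varrho).\tag{8}$$
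Counterweights have $A=0$. By (6), it follows that $a_t^z(\varrho)=O(\varepsilon b(\varrho)/\varrho)$ at all times. The bound (8) is all we need to know about the motion of the climbers that are not good.

**Third ingredient: an invariant region for good indices.** Fix a good index and drop the subscript $k$. Let $r,X,\xi$ refer to its climber, and put $s=r\xi$. Let $Y_j,\zeta_j$, for $j\in\mathcal J$, refer to its counterweights, whose second coordinates are $\zeta_j-Y_j$. Define
$$M=\frac1n\sum_{j\in\mathcal J}\zeta_j(Y_j-\zeta_j),\qquad f=1+\frac{|\mathcal J|}n+M-F(X),\qquad y=f-s,\qquad e=f+\frac yn.$$
Here $M$ is the pull of the counterweights, and $y$ will approximate the net vertical force on the group. We claim that at all times, for all good indices,
$$X\ge L,\qquad Y_j\ge L,\qquad0<\zeta_j\le2,\qquad|y|\le\delta/2,\qquad|e|\le\delta.\tag{9}$$

At $t=1$, both $X$ and $F(X)$ equal $L+2+O(\delta^3)$. Also $Y_j=L+1+O(\delta^3)$, $\zeta_j=1+O(\delta^3)$, $s=O(\delta^2)$ and $M=L+O(\delta^2)$. Thus $f$, $y$ and $e$ are $O(\delta^2)$, and (9) holds.

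Suppose that (9) holds for all good indices up to time $t$. Below, $\Delta$ denotes the increment over one iteration.

*Step 1: forces and increments.* Consider any time up to $t$, with stepsize $\eta$. By (9), $|s|\le2\delta$. Since $r>2$, we get $|\xi|\le\delta$, hence $r\ge L-\delta$, and hence $\xi=O(\delta^2)$. At the particles of this index, all cutoff factors therefore equal one and have zero derivative.

Writing $F=F(r)$, we have
$$L/2\le F\le k,\qquad M=F+O(1)=(1+O(\delta))F.\tag{10}$$
At the climber, $\varphi=(F+s)/r$ and $\Psi=b_k(r)s$. Using $0<F'\le1$ and $|p'|\le1/k$, we find
$$w\triangleq Nu^r=1+p'(r)-F(r)-s+\frac{|\mathcal J|}n+M=y+O(\delta^2).$$
For the horizontal component,
$$\nu\triangleq\varepsilon Nu^z=\varepsilon^2(|\mathcal J|-1)-\frac1{N^2}\left[\frac{F+s}r(X+8k)+\frac1{n^2}\sum_j\zeta_j(Y_j+8k)\right].$$
By (10), the bracket is $O(N)$, however large $r$ is. Hence $\nu=(1+O(\delta))\omega$.

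Put $h=\eta/N$ and $\kappa=hF$. Then
$$0<\kappa\le\tfrac12,\qquad h=O(\kappa\delta),\qquad\eta b_k(r)^2=(1+O(\delta))\kappa,\qquad h\varphi=(1+O(\delta^2))\frac\kappa r.$$
By (8), the field $\Psi a$ contributes $O(\kappa\varepsilon^2\delta/r)$ to $\Delta X$. With $\theta\triangleq h(w/n+\nu)$, the update rule gives
$$\Delta X=(1+O(\delta))\frac{\kappa\omega}r,\qquad\Delta Y_j=h\nu\zeta_j,\qquad\Delta\zeta_j=\theta\zeta_j.\tag{11}$$
In particular, $X$ and $Y_j$ increase, so the first two conditions in (9) persist.

*Step 2: the common height and the shared field.* Since $\kappa/r=(1+O(\delta))\eta/(X+N)$, equation (11) gives
$$\Delta(X^2+2NX)=(1+O(\delta))\,2\omega\eta.$$
Summing and comparing with (3), we obtain $X^2+2NX=(1+O(\delta))(R_t^2+2NR_t)$ at time $t$. Every good climber therefore has $r=(1+O(\delta))R_t$.

At such a climber, $\partial_rs=r+\xi$ and $|s|\le2\delta$. For every $\varrho>0$, it follows that
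$$A^r(\varrho,x)=\frac{b_k(r)\,(r+\xi-rs)+b_k'(r)s}{\varrho^2+r^2}-\frac{2rb_k(r)s}{(\varrho^2+r^2)^2}=(1+O(\delta))\frac{R_tb(R_t)}{\varrho^2+R_t^2}.$$
Sum this over the good climbers, and use (8) for the $O(\delta\alpha N)$ other climbers. Together with (6) and (7), this proves (4) at time $t$. In particular, each good climber sees
$$a_t^r(r)=(1+O(\delta))\frac{b_k(r)}{4r}.\tag{12}$$

*Step 3: the counterweights.* By (11), all $\zeta_j$ are multiplied by the same factor at each step, so their ratios remain $1+O(\delta)$. The same holds for the ratios of the $Y_j$, whose increments are proportional to the $\zeta_j$. Moreover,
$$\Delta(X^2)=(1+O(\delta))\,2\kappa\omega,\qquad\Delta\Big(\frac1n\sum_jY_j^2\Big)\ge2h\nu M=(1+O(\delta))\,2\kappa\omega.$$
The initial values of $X^2$ and $\frac1n\sum_jY_j^2$ agree up to a factor $1+O(\delta)$. At time $t$, we thus have $Y_j-\zeta_j\ge(1-O(\delta))X$ for every $j$.

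By (10), $M\le(1+O(\delta))X$, which forces $\zeta_j\le1+O(\delta)$. Since $\theta=O(\delta)$, the condition $0<\zeta_j\le2$ holds at time $t+1$.

*Step 4: stability across the lanes.* At time $t$, Step 1 and (12) give
$$\Delta r=h\varphi w+\eta b_k(r)s\,a_t^r(r)=\frac\kappa r\left(y+\frac s4+O(\delta^2)\right).$$
Therefore,
$$\Delta s=r(\Delta r-\Delta X)+\Delta r\,(\xi+\Delta r-\Delta X)=\kappa\left(y+\frac s4+O(\delta^2)\right).\tag{13}$$
Next, (11) gives $\Delta(Y_j-\zeta_j)=-hw\zeta_j/n$. Using (10), $h=O(\kappa\delta)$ and $n\omega\le\delta^2$, we get
$$\Delta M=\theta M-(1+\theta)\frac{hw}{n^2}\sum_j\zeta_j^2=\frac\kappa n\left(y+O(\delta^2)\right).$$
Since $\Delta F(X)=O(\kappa\omega)$, it follows that
$$\Delta f=\frac\kappa n\left(y+O(\delta^2)\right).\tag{14}$$

Now substitute $s=e-y+O(\delta^2)$ into (13), and use $\Delta y=\Delta f-\Delta s$ and $\Delta e=\Delta f+\Delta y/n$. The updated values are
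$$y^+=\left(1-\frac{3\kappa}4\right)y-\frac\kappa4e+O(\kappa\delta^2),\qquad e^+=\left(1-\frac\kappa{4n}\right)e+\frac\kappa{4n}y+O\!\left(\frac{\kappa\delta^2}n\right).$$
By (9), for sufficiently small $\delta$,
$$|y^+|\le\frac\delta2-\frac{\kappa\delta}8+O(\kappa\delta^2)\le\frac\delta2,\qquad|e^+|\le\delta-\frac{\kappa\delta}{8n}+O\!\left(\frac{\kappa\delta^2}n\right)\le\delta.$$

Every implied constant above was derived from (6), (9) and the initial data, so none grows with $t$. Thus (9) holds at all times. Step 2 and (6) now give both assertions of Lemma 5. ∎

### C.4 Two Variants

**Bounded derivatives of all orders.** Theorem 2 also holds for a kernel with bounded derivatives of every order, if the initial law is exchangeable rather than i.i.d.

Replace $\rho(r\xi_k)$ by $\rho(\xi_k)$ in the definition of $\Psi$. For $r,r'>2$, both $\Psi/r$ and $rr'/(r^2+r'^2)$ then have bounded derivatives of all orders, and hence so does $K$.

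Condition $\mathsf P^{\otimes N}$ on the following occupation numbers. The first $\lfloor\alpha N\rfloor$ indices each receive one climber and $n$ counterweights. All other particles are counterweights, spread as evenly as possible over the remaining indices. No lane then contains more than $2n$ particles, so this event has probability at least
$$N!\,(\alpha/m)^N(2n)^{-N}\ge(\alpha/6)^N.$$
Assumption 1.2 therefore persists, and (6) holds surely.

Every climber is now good, so (8) is needed only at climbers satisfying (9). Near such points the two definitions of $\Psi$ coincide. The rest of the proof is unchanged.

**Strictly positive definite kernels.** Fix $N$, $T$ and the stepsizes, and add a small positive multiple of the RBF kernel to (2). The function $f_\varrho$ still has norm at most one. The first $T$ iterates depend continuously on the added multiple, uniformly over the compact support of the initial law. For a sufficiently small multiple, the bounds of Theorem 2 at time $T$ therefore hold with $c/2$ in place of $c$.
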